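\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\def\back{\noindent\kern-5mm}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bR{{\mathbb R}}
\def\mA{{\mathcal A}}
\def\mC{{\mathcal C}}
\def\mF{{\mathcal F}}
\def\mG{{\mathcal G}}
\def\mL{{\mathcal L}}
\def\mM{{\mathcal M}}
\def\mN{{\mathcal N}}
\def\mR{{\mathcal R}}
\def\SE{{\mathcal{SE}}}
\def\En{{\rm En}}
\def\Id{{\rm Id}}
\def\tr{{\rm tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Goodness of fit test for the class of all diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test is constructed for the hypothesis that one observed path in $\bR^d$
comes from a diffusion, that is, from some time homogeneous continuous strong
Markov process. Its level holds at all times and for all diffusions, with no
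assumption of smoothness or recurrence. For $d\le 3$ the test is consistent
against every stationary ergodic nondegenerate It\^o process which is not
Markov. When the memory lies in the drift, its $p$-value decays at the best
possible exponential rate, the relative entropy rate to the nearest diffusion.
For $d\ge4$ no test has power above its level against these drift
alternatives. The statistic is built on the self-intersections of the path.
\end{abstract}

\noindent
{\bf Key words:} Markov hypothesis, consistent test, marked empirical process,
Bahadur efficiency, self-intersections.

\noindent
{\bf 2020 MSC:} 62M02; 62G10; 60J60; 60J45.

\section{Introduction}

Let $X^T=\{X_t:0\le t\le T\}$ be a continuous record of a process in $\bR^d$.
Negri and Nishiyama (2009) assume that $X$ is a scalar ergodic diffusion, and
test whether its drift is a given function $S_0$ by means of the score marked
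empirical process
$T^{-1/2}\int_0^T{\bf 1}_{(-\infty,x]}(X_t)(\de X_t-S_0(X_t)\de t)$.
We consider the question that precedes theirs: is $X$ a diffusion at all? By
a diffusion we mean any time homogeneous strong Markov process with continuous
paths. The alternatives are stationary ergodic It\^o processes
$\de X_t=\beta_t\de t+\sigma_t\de W_t$, whose coefficients may depend on the
past or on hidden factors. We construct a $p$-value $p_T=p_T(X^T)$ and prove
the following.
\begin{itemize}
\item Under every diffusion, $\bP(\inf_Tp_T\le\varepsilon)\le\varepsilon$.
\item If $d\le3$, then $p_T\to0$ exponentially fast under every alternative
which is not Markov.
\item If $d\le 3$ and $\sigma_t=\sigma(X_t)$ is Lipschitz and uniformly
elliptic, with $\bE|\beta_0|^2<\infty$, then almost surely
\begin{equation}\label{rate}
-\frac1T\log p_T\to I=\frac12\,\bE\Big|\sigma(X_0)^{-1}
\big(\bE[\beta_0\,|\,X_s,s\le0]-\bE[\beta_0\,|\,X_0]\big)\Big|^2 .
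\end{equation}
No larger rate is possible, even for a test which knows the alternative and
has to be valid only for equations with the true $\sigma$ and a bounded drift.
\item If $d\ge4$, no test of level $\varepsilon$ has power above $\varepsilon$
against any alternative of this last kind, however large $T$ is.
\item For $d\le2$ the rejection region is open in the uniform norm. For
$d\ge3$ every nonempty open region has size one, already over smooth elliptic
ergodic equations.
\end{itemize}
In this sense the diffusion hypothesis can be tested if and only if $d\le3$,
and when it can, the absence of regularity assumptions costs nothing in the
exponent. The drift $\bE[\beta_0|X_0=x]$ in \eqref{rate} is the Markovian
projection of Gy\"ongy (1986).

Goodness of fit tests for diffusions now cover discrete observations (Masuda,
Negri and Nishiyama, 2011), parametric hypotheses (Kleptsyna and Kutoyants,
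2014) and bands around a given drift (Brutsche and Rohde, 2022). These works
assume the Markov property. That property itself is tested by A\"{\i}t-Sahalia,
Fan and Jiang (2010), Chen and Hong (2012) and Zhou et al.\ (2023), from
discrete data. Their levels are asymptotic and require mixing, together with
smoothness or estimability of the transition laws. For finite alphabets,
Ryabko and Astola (2006) give tests with a guaranteed level which are
consistent against ergodic alternatives. We know of no such test for the class
of all diffusions, even on the line.

There was reason to doubt that one exists. The Markov property is a
conditional independence given a continuous variable, and for independent
samples such a hypothesis cannot be tested (Shah and Peters, 2020; see Boeken
et al., 2026, for open rejection regions). Kim et al.\ (2022) trace the
obstacle to the lack of ties in the conditioning variable. Our starting point
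is that a continuous path can have ties although each $X_t$ has a density.
They are its double points, which Brownian motion possesses exactly when
$d\le3$ (Dvoretzky, Erd\H os and Kakutani, 1950).

For $d=2,3$ these ties occupy a null set of times. They can be used because,
by a classical fact of potential theory, a resolvent of a strong Markov
process is regular along the path at {\em all} times. It is therefore almost
constant on most short pieces of the path, and it takes almost the same value
on two such pieces that meet. We show that for $d\le3$ the pieces meet so
often that a function with these properties cannot carry information on the
past. This allows the unknown centring of a score marked process to be bounded
by a linear program on the intersection graph of the pieces. Replacing an
unknown null quantity by a maximum over its possible values is in the spirit
of Wasserman, Ramdas and Balakrishnan (2020). The tuning constants below are
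chosen for short proofs and are not meant for practice.

Section \ref{prel} contains the conditions and the linear program. Section
\ref{limit} gives a limit theorem for its value. The test and its level are
the subject of Section \ref{test}, and its power that of Section \ref{cons}.
The negative results are proved in Section \ref{neg}.

\section{Preliminaries}\label{prel}

Let $\mM$ be the set of all laws $\bP=\int\bP_x\,\nu(\de x)$ on
$C([0,\infty),\bR^d)$, where $\nu$ is a probability measure and
$(\bP_x)_{x\in\bR^d}$ is a Borel family with $\bP_x(X_0=x)=1$ which has the
time homogeneous strong Markov property for the right continuous canonical
filtration. A process on a Borel subset of $\bR^d$ is included by making the
other points absorbing. The null hypothesis is
$$H_0:\ \text{the law of $X$ belongs to }\mM .$$

The alternatives are defined on a stochastic basis
$(\Omega,\mA,\{\mA_t\}_{t\in\bR},\bQ)$, with expectation $\bE$, by
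\begin{equation}\label{ito}
\de X_t=\beta_t\,\de t+\sigma_t\,\de W_t ,
\end{equation}
where $W$ is a $d$-dimensional Wiener process and $\beta,\sigma$ are
progressively measurable. We use two conditions.

$\SE$. {\em There is a measurable, measure preserving and ergodic flow
$(\theta_t)_{t\in\bR}$ with $\mA_t=\theta_t^{-1}\mA_0$ and
$(X_t,\beta_t,\sigma_t)=(X_0,\beta_0,\sigma_0)\circ\theta_t$. The matrices
$\sigma_t$ are invertible and continuous in $t$, and
$\int_0^1|\beta_t|^2\de t<\infty$ a.s.}

$\mL$. {\em $\sigma_t=\sigma(X_t)$ for a bounded Lipschitz function $\sigma$
with bounded inverse, and $\bE|\beta_0|^2<\infty$.}

Condition $\SE$ asks for no moments and no mixing. It allows delay equations,
hidden factors and stochastic volatility. We shall use that
$t\mapsto\xi_0\circ\theta_t$ is continuous in $L^1$ for every integrable
$\xi_0$.

Let $\mF^-$ be the $\sigma$-field generated by $\{X_s:s\le0\}$. Under $\SE$
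and $\mL$, the innovation theorem shows that \eqref{ito} also holds in the
filtration of $X$, with $\bE[\beta_0|\mF^-]$ in place of $\beta_0$ and a new
Wiener process. Under $\mL$ we therefore take $\beta_0$ to be
$\mF^-$-measurable. For a bounded Borel function $S$, let $\bP^S\in\mM$ be the
law of the solution of $\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t$ with the same
initial law as $X$. Put $b_t=\sigma(X_t)^{-1}(\beta_t-S(X_t))$ and
$Z_T=\exp(-\int_0^Tb_t\cdot\de W_t-\frac12\int_0^T|b_t|^2\de t)$. Stopping when
$\int|b_t|^2\de t$ reaches a large constant, and using Girsanov's theorem and
weak uniqueness, we get for every Borel set $A$ of paths
\begin{equation}\label{girs}
\bE\big[Z_T\,{\bf 1}_A(X^T)\big]\le\bP^S(X^T\in A).
\end{equation}
In particular the law of $X^T$ under $\bQ$ is absolutely continuous with
respect to its law under $\bP^S$.

We say that two continuous curves $y,z:[0,1]\to\bR^d$ {\em cross} if their
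ranges have a common point. When $d\le2$ we require in addition that this
remain true for all pairs in some uniform neighbourhood of $(y,z)$. Crossing
is preserved by affine bijections of $\bR^d$.

For integers $m\ge3$ and $T\ge1$ set
$$\tau=m^{-4},\quad h=m^{-12},\quad n=T/h,\quad t_i=(i-1)h,\quad
J_i=[t_i,t_{i+1}].$$
The $i$-th {\em piece} is the curve $s\mapsto X_{t_i+sh}$, $s\in[0,1]$. We
write $i\sim j$ if the pieces $i$ and $j$ cross. A pair
$(v,o)\in[-1,1]^n\times[0,2]^n$ is {\em feasible} if
$$|v_i-v_j|\le o_i+o_j\quad\text{whenever }i\sim j .$$
One should think of $v_i$ and $o_i$ as the value and the oscillation, on the
$i$-th piece, of a function of the position. For a process of marks $\xi_t\in
[-1,1]$ put $\bar\xi_t=\xi_{\tau\lfloor t/\tau\rfloor}$ and
\begin{align*}
D_T^m(\xi)&=\max_{(v,o)\ \rm feasible}\Big\{\sum_{i=1}^nv_i\int_{J_i}\xi_t\,\de t
-mh\sum_{i=1}^no_i\Big\},\\
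B_T^m(\xi)&=D_T^m(\xi)+2\int_0^T|\xi_t-\bar\xi_t|\,\de t+\frac{7T}m .
\end{align*}
Both are measurable functions of the path and the marks, and involve no model.

\section{A limit theorem}\label{limit}

If no two pieces crossed, the $v_i$ could follow the sign of the marks. We
show that for $d\le3$ they can do no better than a fixed function of the
position. The first step is a crossing estimate. Its proof for $d=3$ adapts
the classical argument with Frostman's potentials.

For a curve $y$ on $[0,1]$ let $\|y\|$ be its uniform norm and
$$\En(y)=\int_0^1\!\!\int_0^1|y_s-y_t|^{-d/2}\,\de s\,\de t .$$
Let $0<\kappa\le1/25$. Given a filtration $\{\mG_s\}_{s\in[0,1]}$ with a Wiener
process $W$, we call $Y$ {\em $\kappa$-Brownian} if
$Y_t=\int_0^t\gamma_s(\de W_s+b_s\de s)$, where $\gamma,b$ are progressively
measurable, $\|\gamma_s-\Id\|\le\kappa$ in operator norm and
$\int_0^1|b_s|^2\de s\le\kappa^2$.

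\begin{lemma}\label{cross}
Let $d\le3$.

{\rm (a)} The variables $\|Y\|$ and $\En(Y)$ are bounded in probability,
uniformly over all $1/25$-Brownian processes $Y$.

{\rm (b)} For every $R\ge1$ there are $\kappa,c>0$ with the following
property. If $Y$ is $\kappa$-Brownian and $y^1,y^2$ are $\mG_0$-measurable
curves, then on the event where $\|y^l\|\le R$ and $\En(y^l)\le R$ for
$l=1,2$, the conditional probability given $\mG_0$ that $Y$ crosses both
curves is at least $2c$.
\end{lemma}

\begin{proof}
The drift $b$ is removed by a Girsanov change of measure. Each of the two
measures has a density with respect to the other whose conditional second
moment is at most $e^{\kappa^2}\le2$. So the two conditional probabilities
$p,\tilde p$ of an event given $\mG_0$ satisfy $p^2\le2\tilde p$ and
$\tilde p^2\le2p$. In (a), and in (b) for $d=3$, we may thus assume $b=0$. The
eigenvalues of $a=\gamma_s\gamma_s^\top$ lie in $[0.9,1.1]$.

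(a) Doob's inequality controls $\|Y\|$. For $\eta\in(0,1)$ the function
$F(z)=(|z|^2+\eta)^{1-d/4}$ satisfies
$$\tr(a\nabla^2F)\ge\Big(2-\frac d2\Big)\Big(0.9\,d-1.1\,\frac d2\Big)
(|z|^2+\eta)^{-d/4}\ge\frac12(|z|^2+\eta)^{-d/4}.$$
By It\^o's formula the mean of $\int_s^1(|Y_t-Y_s|^2+\eta)^{-d/4}\de t$ is at
most that of $4F(Y_1-Y_s)$, which is bounded by an absolute constant. Let
$\eta\to0$ and integrate in $s$.

(b) {\em The case $d=3$.} We claim that for each $R\ge1$ there is $c_1(R)>0$
such that, if $s\in\{0,1/2\}$, $|Y_s|\le R$ and $y$ is a $\mG_s$-measurable
curve with $\|y\|\le R$ and $\En(y)\le R$, then $Y$ hits the range of $y$
during $[s,s+1/2]$ with conditional probability at least $c_1(R)$.

We argue given $\mG_s$. Let $\nu$ be the image of Lebesgue measure under $y$
and $U(x)=\int|x-z|^{-3/2}\nu(\de z)$. The set
$A=\{x\in y([0,1]):U(x)\le2R\}$ is compact, since $U$ is lower
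semicontinuous, and $\nu(A)\ge1/2$, since $\int U\de\nu\le R$. For $q>0$ put
$$k(z)=|z|^{-3/2}e^{-q|z|},\qquad\varphi(x)=\int_Ak(x-z)\,\nu(\de z).$$
If $x'$ is a point of $A$ nearest to $x$, then $|x'-z|\le2|x-z|$ for $z\in A$.
Hence $\varphi(x)\le2^{3/2}U(x')\le6R$ for all $x$. Also
$\varphi(Y_s)\ge\frac12(2R)^{-3/2}e^{-2qR}$. Separating the radial direction
from the two tangential ones, we find for $z\ne0$
$$\frac{\tr(a\nabla^2k)}k\ge
0.9\Big[\Big(\frac{1.5}{|z|}+q\Big)^2+\frac{1.5}{|z|^2}\Big]
-2.2\Big[\frac{1.5}{|z|^2}+\frac q{|z|}\Big]\ge0.9\,q^2 .$$
So $e^{-0.4q^2(t-s)}\varphi(Y_t)$, $t\ge s$, stopped when $Y$ comes within
distance $\eta>0$ of $A$, is a bounded submartingale. Letting $\eta\to0$, the
probability $p$ of hitting $A$ by time $s+1/2$ satisfies
$$\tfrac12(2R)^{-3/2}e^{-2qR}\le6R\,\big(p+e^{-0.2q^2}\big).$$
A large $q=q(R)$ proves the claim.

Choose $R'\ge R$ such that $|Y_{1/2}|>R'$ has conditional probability at most
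$c_1(R)/2$. Apply the claim to $y^1$ at time $0$, and to $y^2$ at time $1/2$
with $R'$. Both curves are hit with conditional probability at least
$c_1(R)c_1(R')/2$.

{\em The case $d=2$.} Put $\eta=R^{-2}/16$. Let $z$ be a polygonal curve from
the origin which runs along all the segments $\{l\eta\}\times[-R-2,R+2]$ and
$[-R-2,R+2]\times\{l\eta\}$ with $l\in{\mathbb Z}$, $|l\eta|\le R$. A curve
$y$ with $\|y\|\le R$ and $\En(y)\le R$ has diameter at least $R^{-2}$. So one
of its coordinates, say the first, covers $[(l-3)\eta,(l+3)\eta]$ for some such
$l$. Let $\|y'-y\|<\eta$ and $\|z'-z\|<2\eta$. Then $y'$ traverses the
rectangle $[(l-2)\eta,(l+2)\eta]\times[-R-1,R+1]$ horizontally and $z'$
traverses it vertically, so they meet. Thus $Y$ crosses both $y^1$ and $y^2$
when $\|Y-z\|<\eta$. Let $4c>0$ be the probability that $\|W-z\|<\eta/2$. The
conditional mean of $\|Y-W\|$ is $O(\kappa)$, so a small $\kappa$ gives the
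result.

{\em The case $d=1$} is the same, with a curve $z$ that covers $[-R-2,R+2]$.
\end{proof}

\begin{theorem}\label{lln}
Let $d\le3$, let $\SE$ hold and let $\xi_t=\xi_0\circ\theta_t$ with
$|\xi_0|\le1$. There are random variables $\eta_m\ge0$ with $\bE\eta_m\to0$ as
$m\to\infty$ such that, almost surely,
$$\limsup_{T\to\infty}\frac1TB_T^m(\xi)\le\bE\big|\bE[\xi_0|X_0]\big|+\eta_m .$$
\end{theorem}

\begin{proof}
By Birkhoff's theorem $T^{-1}\int_0^T|\xi_t-\bar\xi_t|\de t$ has an almost
sure limit. Its mean is $\tau^{-1}\int_0^\tau\bE|\xi_t-\xi_0|\de t$, which
tends to $0$ as $m\to\infty$. It remains to treat $D_T^m$. Fix
$\alpha\in(0,1)$.

{\em Step 1: regular pieces.} Choose $K\ge1$ such that
$\|\sigma_0\|\vee\|\sigma_0^{-1}\|>K$ has probability at most $\alpha/4$, and
such that the same is true of $\|Y\|\vee\En(Y)>K$ for every $1/25$-Brownian
$Y$. Take $\kappa,c$ from Lemma \ref{cross}(b) with $R=5K^4$. These constants
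do not depend on $m$. Put $r=\sqrt h$ and
$$Y^j_s=r^{-1}\sigma_{t_j}^{-1}(X_{t_j+sh}-X_{t_j}),\qquad s\in[0,1].$$
Let $G_j$ be the event on which
$$\sup_{t\in J_j}\|\sigma_{t_j}^{-1}\sigma_t-\Id\|<\kappa,\qquad
\int_{J_j}|\sigma_t^{-1}\beta_t|^2\de t<\kappa^2 .$$
Its probability does not depend on $j$ and tends to $1$ as $m\to\infty$. On
$G_j$ the process $Y^j$ coincides with a $\kappa$-Brownian process for the
filtration $\mA_{t_j+sh}$. The latter is obtained by switching to $\gamma=\Id$,
$b=0$ as soon as one of the two bounds is reached.

Call $j$ {\em ready} if $\|\sigma_{t_j}\|\vee\|\sigma_{t_j}^{-1}\|\le K$ and
$\bQ(G_j^c|\mA_{t_j})\le c$. Call it {\em regular} if it is ready and
$\|Y^j\|\vee\En(Y^j)\le K$. An index is irregular with probability at most
$\alpha/2+(1+1/c)\bQ(G_j^c)$. From now on $m$ is so large that this is at most
$\alpha$, and that
\begin{equation}\label{mlarge}
m\ge(2K^2+2)^d\,\Big(1+\frac4{c\alpha}\Big).
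\end{equation}
By stationarity the irregular indices have almost surely an asymptotic density
$\zeta$, and $\bE\zeta\le\alpha$.

{\em Step 2: common neighbours.} Partition $\bR^d$ into a grid of cubes of side
$r$. Choose a finite family $\mC$ of them whose union contains $X_0$ with
probability at least $1-\alpha$. For $C\in\mC$ let $\mR_C$ be the set of
regular indices whose piece visits $C$. Let $\mN_C$ be the set of ready
indices $j$ with ${\rm dist}(X_{t_j},C)\le K^2r$. A regular piece stays within
$K^2r$ of its starting point, so $\mR_C\subset\mN_C$. An index belongs to at
most $(2K^2+2)^d$ of the sets $\mN_C$. Each $\mN_C$ has almost surely an
asymptotic density $\rho_C$, possibly random.

Let $i\in\mR_C$, $j\in\mN_C$ and $i<j$. The map
$x\mapsto r^{-1}\sigma_{t_j}^{-1}(x-X_{t_j})$ sends the piece $j$ to $Y^j$. It
sends the piece $i$ to an $\mA_{t_j}$-measurable curve $y$ with
$$\|y\|\le K(3K^2+\sqrt d)\le R,\qquad\En(y)\le K^d\,\En(Y^i)\le R .$$
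Hence for $i,i'<j$, by Lemma \ref{cross}(b) and the definition of a ready
index,
$$\bQ(j\sim i,\ j\sim i'\,|\,\mA_{t_j})\ge2c-c=c\quad\text{on }
\{i,i'\in\mR_C,\ j\in\mN_C\}.$$
Put $n'=\lfloor(1-\alpha)n\rfloor$. For fixed $i,i'\le n'$ consider the sum over
$n'<j\le n$ of the indicators of $\{j\in\mN_C,\ j\sim i,\ j\sim i'\}$. By
Azuma's inequality it falls short of its compensator by more than $n^{2/3}$
with probability at most $\exp(-n^{1/3}/2)$. We take a union over the pairs
$i,i'$ and apply the Borel--Cantelli lemma. Almost surely, for all large $T$
and all $C\in\mC$ with $\rho_C>0$, we obtain:
\begin{quote}
any two indices in $\mR_C\cap[1,n']$ have at least $c\alpha\rho_Cn/2$ common
neighbours in $\mN_C\cap[1,n]$, a set with at most $2\rho_Cn$ elements.
\end{quote}

{\em Step 3: a feasible $v$ is nearly constant on each cube.} Let $(v,o)$ be
feasible and $O_C=\sum_{j\in\mN_C,\,j\le n}o_j$. Suppose that $\rho_C>0$ and
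put $e_C=2O_C/(c\alpha\rho_Cn)$. Any $i,i'\in\mR_C\cap[1,n']$ have a common
neighbour $j$ with $o_j\le e_C$, so that
$$|v_i-v_{i'}|\le o_i+o_{i'}+2e_C .$$
The intervals $[v_i-o_i-e_C,v_i+o_i+e_C]$ therefore meet each other and
$[-1,1]$. So they have a common point $\bar v_C\in[-1,1]$, and
\begin{equation}\label{cube}
\sum_{i\in\mR_C,\,i\le n'}|v_i-\bar v_C|\le O_C+2\rho_Cn\,e_C
=\Big(1+\frac4{c\alpha}\Big)O_C .
\end{equation}
If $\rho_C=0$ take $\bar v_C=0$. The left side of \eqref{cube} is then $o(n)$,
uniformly in $v$. Let $\bar v(x)=\bar v_C$ for $x\in C\in\mC$, and
$\bar v(x)=0$ elsewhere.

Write $i(t)$ for the index with $t_i\le t<t_{i+1}$. Then
$$\sum_{i=1}^nv_i\int_{J_i}\xi_t\de t\le
\sum_{C\in\mC}\Big|\int_0^T{\bf 1}_C(X_t)\xi_t\de t\Big|
+\int_0^T|v_{i(t)}-\bar v(X_t)|\,\de t .$$
By ergodicity the first term on the right, divided by $T$, converges to
$\sum_C|\bE{\bf 1}_C(X_0)\xi_0|\le\bE|\bE[\xi_0|X_0]|$. In the second term,
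the times at which $X_t$ lies in no cube of $\mC$, or $i(t)>n'$, or $i(t)$ is
irregular, contribute at most $2T(2\alpha+\zeta)+o(T)$. By \eqref{cube} and
\eqref{mlarge} the other times contribute at most $mh\sum_io_i+o(T)$. The error
terms are uniform in $(v,o)$. Hence
$$\limsup_{T\to\infty}\frac1TD_T^m(\xi)\le\bE\big|\bE[\xi_0|X_0]\big|
+4\alpha+2\zeta .$$
The mean of $4\alpha+2\zeta$ is at most $6\alpha$ for all large $m$, and
$\alpha$ was arbitrary.
\end{proof}

\section{Goodness of fit test}\label{test}

In this section $d$ is arbitrary, $\bP\in\mM$, and $\{\mF_t\}$ is the usual
augmentation of the canonical filtration. We first show that $B_T^m$ bounds
the marked integral of an unknown function of the position.

\begin{lemma}\label{expo}
For every $\bP\in\mM$, every Borel function $w:\bR^d\to[-1,1]$ and every
progressively measurable $\xi$ with values in $[-1,1]$,
$$\bE_\bP\exp\Big\{m\Big(\int_0^Tw(X_t)\xi_t\,\de t-B_T^m(\xi)\Big)\Big\}\le1 .$$
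\end{lemma}

\begin{proof}
Put $\lambda=m^5$ and $u(x)=\bE_{\bP_x}\int_0^\infty\lambda e^{-\lambda t}
w(X_t)\de t$. This is a Borel function with values in $[-1,1]$. The process
$$N_t=e^{-\lambda t}u(X_t)+\int_0^t\lambda e^{-\lambda s}w(X_s)\de s$$
is optional. By the strong Markov property it agrees almost surely, at every
bounded stopping time, with the c\`adl\`ag martingale
$\bE_\bP[N_\infty|\mF_t]$. By the optional section theorem (Revuz and Yor,
1999, Section IV.5) the two processes are indistinguishable. Consequently
$$M_t=\int_0^te^{\lambda s}\de N_s
=u(X_t)-u(X_0)+\lambda\int_0^t(w-u)(X_s)\de s$$
is a c\`adl\`ag martingale, and this identity holds for all $t$ simultaneously.

Set $v_i=u(X_{t_i})$ and $o_i=\sup_{t\in J_i}|u(X_t)-v_i|$. If the pieces $i$
and $j$ have a common point $x$, then $|v_i-u(x)|\le o_i$ and
$|v_j-u(x)|\le o_j$. So $(v,o)$ is feasible, and
$$\int_0^Tu(X_t)\xi_t\de t\le D_T^m(\xi)+(m+1)h\sum_io_i .$$
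Writing $w\xi=u\xi+(w-u)\bar\xi+(w-u)(\xi-\bar\xi)$ we obtain
\begin{equation}\label{dec}
\int_0^Tw(X_t)\xi_t\de t-B_T^m(\xi)\le\sum_{l=0}^{T/\tau-1}R_l-\frac{7T}m,
\end{equation}
where, with $\Delta_l=[l\tau,(l+1)\tau]$,
$$R_l=\xi_{l\tau}\int_{\Delta_l}(w-u)(X_t)\de t
+(m+1)h\sum_{i:J_i\subset\Delta_l}o_i .$$

We condition on $\mF_{l\tau}$. Since $M$ is a martingale, the first term of
$R_l$ has mean at most $2/\lambda$. For the second term, note that
$o_i\le2\lambda h+M_i^*$ with $M_i^*=\sup_{t\in J_i}|M_t-M_{t_i}|$. The
increment of $M$ over $\Delta_l$ is bounded by $2+2\lambda\tau=2(m+1)$. By
Doob's inequality and orthogonality of increments, the sum of $(M_i^*)^2$ over
$J_i\subset\Delta_l$ has mean at most $16(m+1)^2$. There are $\tau/h$ terms,
so the Cauchy--Schwarz inequality gives
\begin{align*}
m\,\bE_\bP[R_l|\mF_{l\tau}]&\le\frac{2m}\lambda
+m(m+1)\big(2\lambda h\tau+4(m+1)\sqrt{h\tau}\big)\\
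&=\tau\Big(2+\frac{2(m+1)}{m^6}+\frac{4(m+1)^2}{m^3}\Big)\le5\tau .
\end{align*}
The variable $R_l$ lies in a fixed interval of length $2(m+3)\tau$. By
Hoeffding's lemma,
$$\bE_\bP[e^{mR_l}|\mF_{l\tau}]\le
\exp\big(5\tau+\tfrac12m^2(m+3)^2\tau^2\big)\le e^{7\tau}.$$
Hence $\bE_\bP\exp(m\sum_lR_l)\le e^{7T}$, and \eqref{dec} gives the result.
\end{proof}

We now define the statistic. Call a functional of the path {\em simple} on an
interval if it is a polynomial with rational coefficients in the coordinates
of the path at finitely many rational times of the interval, truncated to
$[-1,1]$. A {\em probe} is a triple $(\delta,f,g)$ such that $1/\delta$ is a
positive integer, $f=(f^1,\dots,f^d)$ has components simple on $(-\infty,0]$,
and $g=(g^1,\dots,g^d)$ has components simple on $[0,\delta]$. Write
$f_t=f(X_{t+\cdot})$ and $g_t=g(X_{t+\cdot})$, where the unobserved values
$X_s$, $s<0$, are replaced by $X_0$. For a probe and integers $m\ge3$, $T\ge1$
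put
$$\Lambda_T=\frac1{\delta+1/(2m)}\Big\{\int_0^T
\log\Big(1+\frac{f_t\cdot g_t}{2d}\Big)\de t
-\frac1{2d}\sum_{k=1}^dB_T^m(f^k)\Big\}.$$
This is a function of $X^{T+1}$. When $g_t$ is a truncated increment of $X$,
the first integral is a version of the score marked process, with marks $f_t$
that depend on the past. The terms $B_T^m$ replace the centring by $S_0$.

There are countably many quadruples $(\delta,f,g,m)$. Enumerate them once and
for all, and let $\Lambda^j$ be the statistic of the $j$-th. For real $T\ge2$
and $\varepsilon\in(0,1)$ define
$$p_T=1\wedge\min_{1\le j\le N\le T-1}(j+1)^2(N+1)^2e^{-\Lambda_N^j},\qquad
\phi_T^*={\bf 1}_{\{p_T<\varepsilon\}},$$
where $j$ and $N$ are integers.

\begin{theorem}\label{level}
For every $\bP\in\mM$ and $\varepsilon\in(0,1)$,
$$\bP\Big(\inf_{T\ge2}p_T\le\varepsilon\Big)\le\varepsilon .$$
If $d\le2$, the rejection region $\{p_T<\varepsilon\}$ is open in
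$C([0,T],\bR^d)$.
\end{theorem}

\begin{proof}
Fix a quadruple and an integer $T$. Let $w(x)=\bE_{\bP_x}g(X)\in[-1,1]^d$ and
$$L_t=\log\Big(1+\frac{f_t\cdot g_t}{2d}\Big)-\frac{f_t\cdot w(X_t)}{2d}.$$
The variable $L_t$ is $\mF_{t+\delta}$-measurable. The Markov property and
$(1+x)e^{-x}\le1$ give $\bE_\bP[e^{L_t}|\mF_t]\le1$. So
$\bE_\bP\exp\sum_{0\le l<T/\delta}L_{s+l\delta}\le1$ for each $s\in[0,\delta)$.
By Jensen's inequality in $s$, the variable $V_0=\delta^{-1}\int_0^TL_t\de t$
satisfies $\bE_\bP e^{V_0}\le1$. By Lemma \ref{expo} the same holds for
$$V_k=m\Big(\int_0^Tw^k(X_t)f_t^k\de t-B_T^m(f^k)\Big),\qquad k=1,\dots,d.$$
The unknown function $w$ cancels in the convex combination
$$\frac{\delta V_0+(2md)^{-1}(V_1+\dots+V_d)}{\delta+1/(2m)}=\Lambda_T .$$
Hence $\bE_\bP e^{\Lambda_T}\le1$. Markov's inequality now yields
$$\bP\Big(\inf_Tp_T<2\varepsilon\Big)\le
2\varepsilon\sum_{j,N\ge1}(j+1)^{-2}(N+1)^{-2}\le\varepsilon .$$

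All the integrals in $\Lambda_T$ are continuous functions of the path. For
$d\le2$ a small perturbation of the path destroys no crossing, so the feasible
set can only shrink. Thus $D_T^m(f^k)$ is upper semicontinuous, and so is
$p_T$.
\end{proof}

\section{Consistency of the test}\label{cons}

We turn to the behaviour of $p_T$ under the alternatives \eqref{ito}.

\begin{theorem}\label{power}
Let $d\le3$ and let $\SE$ hold. The following statements hold $\bQ$-almost
surely.

{\rm (a)} If $X$ is not a Markov process, then
$\liminf_T(-T^{-1}\log p_T)>0$. In particular $\phi_T^*=1$ for all large $T$.

{\rm (b)} If $\sigma_0\sigma_0^\top$ is not almost surely equal to a function
of $X_0$, then $-T^{-1}\log p_T\to\infty$.

{\rm (c)} If $\mL$ holds, then $-T^{-1}\log p_T\to I$, with $I$ as in
\eqref{rate}. Moreover, let $q_N=q_N(X^N)\in[0,1]$, $N=2,3,\dots$, be any
statistics with $\bP^S(q_N\le\varepsilon)\le\varepsilon$ for all $\varepsilon$
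and all bounded Borel $S$. Then $\limsup_N(-N^{-1}\log q_N)\le I$.
\end{theorem}

\begin{proof}
Let $1/\delta$ be a positive integer. Let $F$ and $G$ be random vectors in
$[-1,1]^d$, where $F$ is $\mF^-$-measurable and $G$ is a function of
$\{X_s:0\le s\le\delta\}$. We claim that almost surely
\begin{equation}\label{low}
\liminf_{T\to\infty}\frac{-\log p_T}T\ge\frac1\delta\Big\{
\bE\log\Big(1+\frac{F\cdot G}{2d}\Big)
-\frac1{2d}\sum_{k=1}^d\bE\big|\bE[F^k|X_0]\big|\Big\}.
\end{equation}
Suppose first that $F=f(X)$ and $G=g(X)$ for a probe. The convention for
negative times affects $f_t$ only on a bounded interval, so it changes
$\Lambda_T$ by $O(1)$. Denote by $\Psi$ the expression in braces. The ergodic
theorem and Theorem \ref{lln} show that for each $m$ the left side of
\eqref{low} is at least $(\Psi-\eta_m')/(\delta+1/(2m))$, where
$\eta'_m\to0$ in $L^1$. Along a subsequence $\eta_m'\to0$ almost surely, which
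gives \eqref{low}. The general case follows because $\Psi$ is continuous in
$(F,G)$ for the $L^1$ norm, and the simple functionals are dense for that norm
among the measurable ones with values in $[-1,1]$.

In each application below $\bE[F|X_0]=0$, so the sum in \eqref{low} vanishes.
In (a) and (b) only the first components of $F$ and $G$ are nonzero, and we
use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

(a) Take $\delta=1$. If $\{X_s:0\le s\le1\}$ were independent of $\mF^-$ given
$X_0$, stationarity and induction would show that $X$ is Markov. So there is a
$G$ such that $H=\bE[G|\mF^-]-\bE[G|X_0]$ is not zero. Take $F=H/2$ and
$s=1/(4d)$. Since $\bE HG=\bE H^2$, the right side of \eqref{low} is at least
$(s-s^2)\bE H^2>0$.

(b) The matrix $a_0=\sigma_0\sigma_0^\top$ is the left derivative of the
quadratic variation of $X$, so it is $\mF^-$-measurable up to null sets. For
some $z\in\bR^d$ the variable $\Gamma=\exp(-z^\top a_0z/2)$ is not a function
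of $X_0$. Take
$$F=\Gamma-\bE[\Gamma|X_0],\qquad
G=\cos\big(z\cdot(X_\delta-X_0)/\sqrt\delta\big).$$
As $\delta\to0$, the difference $X_\delta-X_0-\sigma_0(W_\delta-W_0)$ is
$o(\sqrt\delta)$ in probability. So $\bE FG\to\bE F\Gamma=\bE F^2>0$. With
$s=1/(2d)$, the right side of \eqref{low} is at least
$\delta^{-1}\{(s-s^2)\bE F^2+o(1)\}$, which tends to infinity.

(c) Write $a=\sigma\sigma^\top$ and $\bar S(X_0)=\bE[\beta_0|X_0]$. Let $H$ be
an $\mF^-$-measurable vector in $[-A,A]^d$, for some $A>0$, with
$\bE[H|X_0]=0$. Let $\psi:\bR^d\to\bR^d$ be smooth and compactly supported,
with components bounded by $1/(2dA)$ and $\psi(z)=z$ near $0$. Take $F=H/A$ and
$G=2dA\,\psi(X_\delta-X_0)$. The right side of \eqref{low} equals
$\delta^{-1}\bE\chi(X_\delta-X_0)$, where $\chi(z)=\log(1+H\cdot\psi(z))$. The
derivatives of $\chi$ are bounded, $\nabla\chi(0)=H$ and
$\nabla^2\chi(0)=-HH^\top$. By It\^o's formula and the $L^1$ continuity of
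$\beta_t$, the limit as $\delta\to0$ is
$$\bE\big[H\cdot\beta_0-\tfrac12H^\top a(X_0)H\big]
=\bE\big[H\cdot(\beta_0-\bar S(X_0))-\tfrac12H^\top a(X_0)H\big].$$
By truncating and centring, we can let $H$ tend in $L^2$ to
$a(X_0)^{-1}(\beta_0-\bar S(X_0))$. The last expression then tends to $I$.
Hence $\liminf_T(-T^{-1}\log p_T)\ge I$.

For the converse we follow the argument of Raghavachari (1970). Fix a bounded
$S$ and put $I_S=\frac12\bE|\sigma(X_0)^{-1}(\beta_0-S(X_0))|^2$. The ergodic
theorem and the strong law for martingales give $N^{-1}\log Z_N\to-I_S$ almost
surely. By \eqref{girs}, for $\eta>0$,
$$\bQ\big(q_N\le e^{-(I_S+2\eta)N},\ Z_N\ge e^{-(I_S+\eta)N}\big)\le e^{-\eta N}.$$
By the Borel--Cantelli lemma $\limsup_N(-N^{-1}\log q_N)\le I_S$. When $S$
runs through the truncations of $\bar S$, $I_S$ tends to $I$. Finally, Theorem
\ref{level} allows the choice $q_N=p_N$, and $p_T=p_{\lfloor T\rfloor}$.
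\end{proof}

\section{Higher dimensions}\label{neg}

Neither the bound $d\le3$ in Theorem \ref{power} nor the bound $d\le2$ in
Theorem \ref{level} can be improved by another test. Part (a) below is a
counterpart for paths of Theorem 1 of Kim et al.\ (2022): in the absence of
ties, the alternative is close to a mixture of null laws.

\begin{theorem}\label{imposs}
Let $T>0$.

{\rm (a)} Let $d\ge4$ and let $\phi:C([0,T],\bR^d)\to[0,1]$ be measurable, with
$\bE_\bP\phi(X^T)\le\varepsilon$ for every stationary ergodic $\bP\in\mM$. Then
$\bE\phi(X^T)\le\varepsilon$ under every alternative that satisfies $\SE$ and
$\mL$.

{\rm (b)} Let $d\ge3$ and let $O\subset C([0,T],\bR^d)$ be open and nonempty.
Then $\sup\bP(X^T\in O)=1$, the supremum being over the ergodic diffusions
$\de X_t=S(X_t)\de t+\eta\,\de W_t$, $X_0=x$, with $S$ smooth, $\eta>0$ and
$x\in\bR^d$.
\end{theorem}

\begin{proof}
(a) We first show that almost every path is injective on $[0,N]$ for each
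$N$, and that its range has finite two-dimensional Hausdorff measure. By
\eqref{girs} it is enough to do so under $\bP^S$ for one bounded $S$. We choose
$S^i=\frac12\sum_j\partial_ja_{ij}$ with $a=\sigma\sigma^\top$, so that the
generator is $\frac12\nabla\cdot a\nabla$.

Cut $[0,N]$ into $l$ equal intervals. The sum of the squared diameters of
their images has a mean bounded in $l$. By Fatou's lemma the range has finite
two-dimensional, hence finite $(d-2)$-dimensional, Hausdorff measure. We now
use three known facts.
\begin{itemize}
\item The Green function of this diffusion lies between two positive multiples
of $|x-y|^{2-d}$ (Aronson, 1967).
\item As a function of the starting point, the probability of hitting a
compact set at a positive time is the Green potential of a measure carried by
that set (Chung, 1973).
\item A set of finite $(d-2)$-dimensional Hausdorff measure carries no nonzero
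measure of finite energy for the kernel $|x-y|^{2-d}$ (Mattila, 1995, Theorem
8.7).
\end{itemize}
A hitting probability is bounded, so these facts imply that a compact set of
finite $(d-2)$-dimensional measure is almost surely never hit at a positive
time. By the Markov property, for every rational $s$ the path after time $s$
avoids $X([0,s])$. This proves injectivity.

Fix an integer $N>T$ and a path $\omega$ on $[0,N]$ with these two properties.
The lines that join $\omega_0$ or $\omega_N$ to another point of the range
cover a set of Hausdorff dimension at most $3<d$. Choose $z$ outside this set,
and continue $\omega$ during $[N,N+1]$ along the segments from $\omega_N$ to
$z$ and from $z$ to $\omega_0$. The result is a simple closed curve. Periodic
motion along it is a continuous deterministic flow, hence a strong Markov
process. With a uniform initial phase it is a stationary ergodic element of
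$\mM$. Therefore
$$\int_0^{N-T}\phi(\omega_{s+\cdot})\,\de s\le(N+1)\varepsilon .$$
Taking expectations under $\bQ$ and using stationarity, we get
$(N-T)\bE\phi(X^T)\le(N+1)\varepsilon$. Let $N\to\infty$.

(b) For $d\ge3$ the smooth embeddings of $[0,T]$ are dense in
$C([0,T],\bR^d)$, by Whitney's theorem. So $O$ contains one, say $y$. There is
a smooth vector field $S$ with $S(y_t)=\dot y_t$ for all $t$ and $S(x)=-x$
outside a ball. The equation with drift $S$ and $X_0=y_0$ is ergodic for every
$\eta>0$. By Gronwall's lemma its solution converges to $y$, uniformly on
$[0,T]$, as $\eta\to0$.
\end{proof}

The null laws used in part (a) are degenerate. Whether the smaller class of
nondegenerate stochastic differential equations, with no bound on the drift,
admits a nontrivial test for $d\ge4$ is not decided here. By part (b), such a
test could not have an open rejection region.

\section*{References}
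{\leftskip5mm

\back A\"{\i}t-Sahalia, Y., Fan, J., Jiang, J. (2010). Nonparametric tests of
the Markov hypothesis in continuous-time models, {\sl The Annals of
Statistics}, {\bf 38}, 3129--3163.

\back Aronson, D.G. (1967). Bounds for the fundamental solution of a parabolic
equation, {\sl Bulletin of the American Mathematical Society}, {\bf 73},
890--896.

\back Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M. (2026). Topological
criteria for hypothesis testing with finite-precision measurements,
arXiv:2601.13946.

\back Brutsche, J., Rohde, A. (2022). Sharp adaptive similarity testing with
pathwise stability for ergodic diffusions, arXiv:2203.13776.

\back Chen, B., Hong, Y. (2012). Testing for the Markov property in time
series, {\sl Econometric Theory}, {\bf 28}, 130--178.

\back Chung, K.L. (1973). Probabilistic approach in potential theory to the
equilibrium problem, {\sl Annales de l'Institut Fourier}, {\bf 23}, 3,
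313--322.

\back Dvoretzky, A., Erd\H os, P., Kakutani, S. (1950). Double points of paths
of Brownian motion in $n$-space, {\sl Acta Scientiarum Mathematicarum
(Szeged)}, {\bf 12}, 75--81.

\back Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal
distributions of processes having an It\^o differential, {\sl Probability
Theory and Related Fields}, {\bf 71}, 501--516.

\back Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L. (2022). Local
permutation tests for conditional independence, {\sl The Annals of
Statistics}, {\bf 50}, 3388--3414.

\back Kleptsyna, M., Kutoyants, Y.A. (2014). On asymptotically distribution
free tests with parametric hypothesis for ergodic diffusion processes,
{\sl Statistical Inference for Stochastic Processes}, {\bf 17}, 295--319.

\back Masuda, H., Negri, I., Nishiyama, Y. (2011). Goodness-of-fit test for
ergodic diffusions by discrete-time observations: an innovation martingale
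approach, {\sl Journal of Nonparametric Statistics}, {\bf 23}, 237--254.

\back Mattila, P. (1995). {\sl Geometry of Sets and Measures in Euclidean
Spaces}, Cambridge University Press.

\back Negri, I., Nishiyama, Y. (2009). Goodness of fit test for ergodic
diffusion processes, {\sl Annals of the Institute of Statistical Mathematics},
{\bf 61}, 919--928; arXiv:math/0701022.

\back Raghavachari, M. (1970). On a theorem of Bahadur on the rate of
convergence of test statistics, {\sl The Annals of Mathematical Statistics},
{\bf 41}, 1695--1699.

\back Revuz, D., Yor, M. (1999). {\sl Continuous Martingales and Brownian
Motion}, 3rd edition, Springer, Berlin.

\back Ryabko, B., Astola, J. (2006). Universal codes as a basis for time
series testing, {\sl Statistical Methodology}, {\bf 3}, 375--397.

\back Shah, R.D., Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure, {\sl The Annals of
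Statistics}, {\bf 48}, 1514--1538.

\back Wasserman, L., Ramdas, A., Balakrishnan, S. (2020). Universal inference,
{\sl Proceedings of the National Academy of Sciences}, {\bf 117},
16880--16890.

\back Zhou, Y., Shi, C., Li, L., Yao, Q. (2023). Testing for the Markov
property in time series via deep conditional generative learning,
arXiv:2305.19244.

}

\end{document}
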